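\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The Memory Cost of Gyroscope Noise in Monocular SLAM:\\ Matching Bounds in the Small-Noise Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoupled observers for visual inertial SLAM store $O(n)$ numbers for $n$ landmarks, while the extended Kalman filter stores $O(n^2)$. We determine how much memory is needed to retain the accuracy of full smoothing. The robot has a monocular camera with known data association and unbiased measurements of its linear and angular velocities. It moves in a workspace of radius $D$, and each landmark can be triangulated within a bounded number of frames of its first sighting. The noise is Gaussian and polynomially small in the size of the problem. Let $\Lambda=D\sigma_\omega/\sigma_v$, where $\sigma_\omega$ and $\sigma_v$ are the gyroscope and velocity noise levels. In the worst case over routes and visibility patterns, the number of bits that must be carried between frames to keep the map error covariance within a factor $K\ge2$ of that of the smoother is
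\[
n\cdot\min\{n,\;1+\Lambda^2/K\}
\]
up to logarithmic factors. For bounded $\Lambda$, nearly linear memory comes arbitrarily close to the smoother. For $\Lambda^2\ge Kn$, no observer avoids quadratic memory. Both bounds hold for the nonlinear model, and the observer needs no initial guess of the map. Computation within a frame is not restricted.
\end{abstract}

\section{Introduction}

\subsection{Literature review}

The extended Kalman filter (EKF) for simultaneous localization and mapping (SLAM) keeps a correlation for every pair of landmarks \cite{DIS}. Its memory is therefore quadratic in the number $n$ of landmarks. Frese \cite{FRE} proposed that an ideal algorithm should estimate every aspect of the map almost as well as the data permit, with storage and update cost only linear in the size of the map. The present paper asks when the first two of these demands are compatible.

Many filters reduce the cost by approximation. Examples are sparse information filters \cite{THR}, covariance intersection \cite{JUL}, conservative sparsification \cite{VIA}, inverse Schmidt estimators \cite{KE} and spectral selection of measurements \cite{DOH}. Frese \cite{FRE} also explains why the information matrix is approximately sparse under suitable conditions on the route. To our knowledge, none of these works bounds the loss of accuracy on all routes, or shows that a given amount of memory is necessary.

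Nonlinear observer design approaches the problem through exact reformulation; see \cite{TAN} and, for recent work, \cite{BOU}. Our starting point is PEBO-SLAM, due to Yi, Jin, Wang, Shi, Ila and Manchester \cite{YI}, which builds on parameter estimation-based observers \cite{ORT}. They integrate the velocities in open loop and observe that, in the resulting frame, each landmark satisfies its own linear regression. This answers a deterministic version of the question of how far SLAM is from linear least squares \cite{HUA}. It gives an observer of size $O(n)$ that converges under interval excitation. With noisy velocities, however, the open-loop frame drifts and couples the landmarks. The limitation that gyroscope noise imposes on performance is left open in \cite{YI}.

Two bodies of work suggest opposite answers. Graph Laplacians remain Laplacians under elimination and can be sparsified \cite{BSS,KS}, which points to linear memory. But bearings do not produce Laplacians, and mechanical networks can encode general linear systems \cite{GMO,KZ}. Streaming regression with dense rows needs quadratic memory \cite{DKS,SSV}. Those lower bounds do not apply directly to SLAM, where a measurement involves only one landmark.

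\subsection{Overview and Paper Organization}

Which answer is right depends on one number,
\[
\Lambda=D\sigma_\omega/\sigma_v .
\]
It compares the displacement that gyroscope noise causes across the workspace with the displacement caused by velocity noise. In the frame of \cite{YI}, the drift is to first order a random walk in $\R^6$. Its covariance per step depends on where the robot is, and $\Lambda$ measures this dependence. If the covariance is constant, eliminating the drift leaves constraints that can be taken to involve boundedly many landmarks. If it varies, the route can act as a system of levers that adds up the errors of about $\Lambda^2$ landmarks with arbitrary weights, and the observer has to remember the weights.

Section~\ref{sec:pre} collects two facts on sparse quadratic forms, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:sparse} studies the elimination of the drift. The observer is given in Section~\ref{sec:obs} and the lower bound in Section~\ref{sec:low}. The proof of the lower bound is in the Appendix.

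\subsection{Contributions}

Put $m_\star=\min\{n,1+\Lambda^2/K\}$. The results on observers assume small Gaussian noise, a bounded workspace and prompt triangulation, as made precise in Section~\ref{sec:prob}.
\begin{itemize}
\item[\bf C1] Eliminating an isotropic random walk of fixed dimension from any set of scalar linear measurements leaves a form that is within a constant factor of a sum of squares of boundedly sparse linear forms. No observability or conditioning assumption is needed (Lemma~\ref{lem:walk}).
\item[\bf C2] There is an observer whose map error covariance is at most $(1+\gamma)K$ times that of the smoother on every admissible run, for $K\ge1$ and $0<\gamma\le1$. It stores $\gamma^{-3}nm_\star$ bits, up to logarithmic factors (Theorem~\ref{thm:up}).
\item[\bf C3] Every observer, linear or not, needs $\Omega(nm_\star)$ bits in the worst case, even to keep only its total mean squared error within the factor $K$ (Theorem~\ref{thm:low}).
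\end{itemize}

\subsection{Notations}

We write $\mathcal T(R,x)\in SE(3)$ for the pose with attitude $R$ and position $x$, and let it act on points of $\R^3$. The map $(\cdot)^\wedge:\R^6\to\mathfrak{se}(3)$ takes the rotational part first. For $x\ne0$, $[x]=x/|x|$ and $\Pi_x=I-[x][x]^\top$. The standard basis of $\R^3$ is $e_1,e_2,e_3$. The letters $c,C$ denote positive absolute constants that may change from line to line. The exponent $C_0$ in the theorems is chosen after all of them. We identify a symmetric matrix with its quadratic form, and write $F\asymp F'$ if each form is at most a constant times the other.

\section{Preliminaries}\label{sec:pre}

A quadratic form in a vector $z$ and some auxiliary variables is \emph{$s$-sparse in $z$} if it is a finite sum of squares of linear forms, each involving at most $s$ entries of $z$. For $u=(u_1,\dots,u_n)\in\R^{3n}$ we count landmarks instead of entries, and $\cS_s$ denotes the cone of $s$-sparse forms in $u$. This is a block version of factor width \cite{BCPT}.

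\begin{lemma}\label{lem:elim}
Minimizing an $s$-sparse form over $r$ auxiliary variables gives an $(r+1)s$-sparse form.
\end{lemma}
\begin{proof}
Write the form as $|f-\Gamma p|^2$, where $p$ is to be eliminated and $f$ is a vector of linear forms in the other variables. After deleting dependent columns, $\Gamma$ has full column rank $r'\le r$. The minimum is $\det([\Gamma\ f]^\top[\Gamma\ f])/\det(\Gamma^\top\Gamma)$. By the Cauchy--Binet formula the numerator is a sum of squared minors, and each minor is a linear combination of $r'+1$ entries of $f$.
\end{proof}

We also use the following theorem of Batson, Spielman and Srivastava \cite{BSS}.

\begin{lemma}\label{lem:bss}
Let $G=\sum_if_if_i^\top$ be a finite sum with $f_i\in\R^p$, and let $0<\delta\le1$. There are weights $\lambda_i\ge0$, at most $Cp/\delta^2$ of them nonzero, with $G\preceq\sum_i\lambda_if_if_i^\top\preceq(1+\delta)G$.
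\end{lemma}

\section{Problem Statement}\label{sec:prob}

\subsection{Kinematic Model}

We use a sampled version of the model in \cite{YI}, with noise added. Lengths are measured in units of $D$, so that $\Lambda=\sigma_\omega/\sigma_v$. At frame $k=1,\dots,T$ the robot receives an odometry increment $U_k\in SE(3)$, a set $\cV_k$ of visible landmarks, and their bearings. Its pose $X_k=\mathcal T(R_k,x_k)$ and the bearings satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
X_k&=X_{k-1}U_k\exp\big(\eps(\sigma_\omega w_k^\omega,\sigma_vw_k^v)^\wedge\big),\qquad X_0=I,\\
y_{k,i}&=R_k^\top[\ell_i-x_k]+\eps\sigma_yw^y_{k,i},\qquad i\in\cV_k .
\end{aligned}
\end{equation}
The noises are independent standard Gaussian vectors in $\R^3$. We collect them in $w$, and the odometry noises alone in $w_o$. The levels $\sigma_\omega,\sigma_v,\sigma_y$ lie in $(0,1]$, and $\eps$ is their common scale. A \emph{run} consists of the deterministic data $(U_k,\cV_k)_{k\le T}$ and the map $\ell\in\R^{3n}$.

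The dynamic extension of \cite{YI} is
\[
{}^vX_k=\mathcal T(Q_k,\xi_k)={}^vX_{k-1}U_k,\qquad {}^vX_0=I .
\]
Given an accuracy factor $K\ge1$, we fix a size parameter
\[
N\ge N_1:=\max\{2,n,K,1/\sigma_\omega,1/\sigma_v,1/\sigma_y\}.
\]

\begin{assumption}\label{ass}
The run belongs to the class $\cC(N,q)$ defined by the following conditions.
\begin{enumerate}
\item $T\le N$, $|\xi_k|\le1$, $|\ell_i|\le1$, and $|\ell_i-\xi_k|\ge1/N$ whenever $i\in\cV_k$.
\item Each landmark $i$ is seen, and if $k_i$ is its first frame, then
\[
\sum_{k_i\le k\le k_i+q,\ i\in\cV_k}\Pi_{\ell_i-\xi_k}\succeq I/N .
\]
\end{enumerate}
\end{assumption}

The second condition is interval excitation over the first $q+1$ frames of a landmark. Nothing is required afterwards. The robot may stop, or see nothing for a long time.

Without noise, ${}^cX_k:={}^vX_kX_k^{-1}$ is constant. With noise,
\begin{equation}\label{eq:drift}
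\begin{aligned}
{}^cX_k&={}^vX_k\exp\big(-\eps(\sigma_\omega w_k^\omega,\sigma_vw_k^v)^\wedge\big)({}^vX_k)^{-1}\,{}^cX_{k-1},\\
Q_ky_{k,i}&=[{}^cX_k\ell_i-\xi_k]+\eps\sigma_yQ_kw^y_{k,i}.
\end{aligned}
\end{equation}
Define the first-order \emph{drift} $g_k=(\theta_k,\rho_k)\in\R^6$ by $g_0=0$ and
\begin{equation}\label{eq:walk}
\Delta\theta_k=\sigma_\omega Q_kw_k^\omega,\qquad
\Delta\rho_k=\xi_k\times\Delta\theta_k+\sigma_vQ_kw_k^v ,
\end{equation}
where $\Delta g_k=g_k-g_{k-1}$. This is the error coordinate of invariant filtering \cite{BB}. For a reference map $\bar\ell$, put
\[
u=\frac{\ell-\bar\ell}{\eps},\qquad
z_{k,i}=\frac{Q_ky_{k,i}-[\bar\ell_i-\xi_k]}{\eps\sigma_y},\qquad
H_{k,i}=\frac{\Pi_{\bar\ell_i-\xi_k}}{\sigma_y|\bar\ell_i-\xi_k|}.
\]
The \emph{first-order model} consists of \eqref{eq:walk} and
\begin{equation}\label{eq:lin}
z_{k,i}=H_{k,i}(u_i-\theta_k\times\bar\ell_i-\rho_k)+Q_kw^y_{k,i}.
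\end{equation}
Its least squares form, in free variables $(u,g)$ with $g_0=0$, is
\begin{equation}\label{eq:energy}
\cE_{\bar\ell}(u,g)=\sum_k\Big(\frac{|\Delta\theta_k|^2}{\sigma_\omega^2}+\frac{|\Delta\rho_k-\xi_k\times\Delta\theta_k|^2}{\sigma_v^2}\Big)
+\sum_{k,\,i\in\cV_k}|H_{k,i}(u_i-\theta_k\times\bar\ell_i-\rho_k)|^2 .
\end{equation}
Define $J(\bar\ell)$ by $u^\top J(\bar\ell)u=\min_g\cE_{\bar\ell}(u,g)$, and put $J=J(\ell)$. Then $\eps^2J^{-1}$ is the first-order map covariance of the smoother that uses all the data. It is also the Cram\'er--Rao bound of the first-order model.

\begin{lemma}\label{lem:taylor}
Consider a run in $\cC(N,q)$ and a map $\bar\ell$ with $|\ell-\bar\ell|\le N^{-C}$.
\begin{enumerate}
\item $N^{-C}I\preceq\cE_{\bar\ell}\preceq N^CI$, and $\cE_{\bar\ell}$ is within a factor $1\pm N^C|\ell-\bar\ell|$ of $\cE_\ell$. The same statements hold for $J(\bar\ell)$.
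\item If $\eps|w_o|\le N^{-C}$, the data of \eqref{eq:model} satisfy \eqref{eq:lin} up to a remainder of norm at most $N^C\eps^{-1}(\eps|w_o|+|\ell-\bar\ell|)^2$. For fixed $\bar\ell$, the remainder does not depend on the bearing noise.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\cE_\ell(u,g)\le1$. Summing the increments gives $|g_k|\le N^C$. The bearing terms then give $|\Pi_{\ell_i-\xi_k}u_i|\le N^C$, and excitation gives $|u_i|\le N^C$. The coefficients in \eqref{eq:energy} and their derivatives in $\bar\ell$ are at most $N^C$. This proves the first claim for $\cE$, and minimization over $g$ preserves it. For the second claim, expanding the product in \eqref{eq:drift} gives ${}^cX_k=I-\eps g_k^\wedge+O(N^C\eps^2|w_o|^2)$. The second derivative of $x\mapsto[x]$ is $O(N^2)$ for $|x|\ge1/(2N)$, so Taylor's formula applies.
\end{proof}

\subsection{Problem Statement}

An \emph{observer with $S$ bits} has a state $\eta_k\in\{0,1\}^S$, a fixed initial state, and equations
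\[
\eta_k=F_k\big(\eta_{k-1},U_k,\cV_k,(y_{k,i})_{i\in\cV_k},\zeta\big),\qquad \hat\ell=O_T(\eta_T,\zeta).
\]
Here $\zeta$ is an independent random seed. The maps $F_k,O_T$ are arbitrary measurable functions. They may depend on $n,N,q,K$ and the noise levels, but not on the run.

\begin{definition}
An observer is \emph{$K$-efficient} on a class of runs if
\[
\E(\hat\ell-\ell)(\hat\ell-\ell)^\top\preceq K\eps^2J^{-1}
\]
on each of them. It is \emph{weakly $K$-efficient} if $\E|\hat\ell-\ell|^2\le K\eps^2\tr J^{-1}$ on each of them.
\end{definition}

The first property controls every linear functional of the map, including well-determined relations between poorly located landmarks. It implies the second.

\medskip\noindent{\bf Problem 1.} Find the least $S$ for which a $K$-efficient observer on $\cC(N,q)$ exists.

\section{Sparsity after Elimination of the Drift}\label{sec:sparse}

\subsection{Isotropic Drift}

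The next lemma is the main structural result. Its constants do not depend on the number, times, directions or weights of the measurements. The partition in the proof is in the spirit of the Fefferman--Phong stopping-time argument \cite{FEF}. We combine it with an induction on the dimension.

\begin{lemma}\label{lem:walk}
Let $a<b$, $t_1,\dots,t_r\in[a,b]$ and $h_1,\dots,h_r\in\R^d$. Define
\[
\cR(z,g_-,g_+)=\min_{g(a)=g_-,\ g(b)=g_+}\ \int_a^b|\dot g|^2dt+\sum_j\big(z_j-h_j^\top g(t_j)\big)^2 ,
\]
the minimum being over $g\in H^1([a,b];\R^d)$. Then $\cR\asymp\cR'$ for a form $\cR'$ that is $s_d$-sparse in $z$. The number $s_d$ and the constants depend only on $d$.
\end{lemma}
\begin{proof}
For $d=0$ we have $\cR=|z|^2$ and $s_0=1$. Assume the claim for $d-1$. For an interval $I$ put
\[
E_I(g;z)=\int_I|\dot g|^2dt+\sum_{t_j\in I}\big(z_j-h_j^\top g(t_j)\big)^2,\qquad E_I(g)=E_I(g;0).
\]
The square root of $E_I$ is a seminorm in $(g,z)$.

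\emph{Step 1: a partition.} Let $\lambda(t',t)=\min\{E_{[t',t]}(\psi):|\psi(t')|=1\}$. A path can be continued as a constant. Hence $\lambda(t',\cdot)$ is a nondecreasing, right-continuous step function, bounded by $\sum_j|h_j|^2$. Put $a_0=a$. If $a_i<b$, let $a_{i+1}$ be the first $t\le b$ with $(t-a_i)\lambda(a_i,t)\ge1/4$, or $b$ if there is none. Since $\lambda$ is bounded, the process ends at some $a_M=b$. Let $I_i=[a_i,a_{i+1}]$, with length $\tau_i$ and interior $I_i^\circ$.

For $i\le M-2$ the threshold is attained. Every path $\psi$ then satisfies $|\psi(a_i)|^2\le4\tau_iE_{I_i}(\psi)$, and so
\begin{equation}\label{eq:tight}
\sup_{I_i}|\psi|^2\le9\tau_iE_{I_i}(\psi).
\end{equation}
For every $i$ the threshold is not attained before $a_{i+1}$. Letting $t\uparrow a_{i+1}$, we obtain a path $\psi_i$ with
\begin{equation}\label{eq:loose}
|\psi_i(a_i)|=1,\qquad E_{I_i^\circ}(\psi_i)\le1/(4\tau_i).
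\end{equation}

\emph{Step 2: one dimension can be frozen on each piece.} Fix $i$ and put $e=\psi_i(a_i)$. By \eqref{eq:loose}, $|\psi_i-e|\le1/2$ on $I_i$. The path $\chi=\psi_i/(e^\top\psi_i)$ therefore satisfies
\[
e^\top\chi\equiv1,\qquad|\chi|\le3,\qquad|\dot\chi|\le8|\dot\psi_i|,\qquad E_{I_i^\circ}(\chi)\le16/\tau_i .
\]
Each path on $I_i$ has a unique decomposition
\[
g=\alpha e+g^\perp+f\chi,\qquad \alpha=e^\top g(a_i),\quad f=e^\top g-\alpha,\quad g^\perp(t)\perp e .
\]
Since $f(a_i)=0$, we have $\sup f^2\le\tau_i\int\dot f^2$, and thus
\[
E_{I_i^\circ}(f\chi)\le18\int\dot f^2+2\sup f^2\,E_{I_i^\circ}(\chi)\le50\int\dot f^2 .
\]
Also $\int\dot f^2\le E_{I_i^\circ}(g;z)$. The triangle inequality gives
\begin{equation}\label{eq:freeze}
E_{I_i^\circ}(g;z)\asymp\int\dot f^2+E_{I_i^\circ}\big(g^\perp;(z_j-\alpha h_j^\top e)_j\big).
\end{equation}
Let $\mathcal D_i$ be the minimum of the left side for prescribed $g(a_i)$ and $g(a_{i+1})$. These two values determine $\alpha$ and the end values of $f$ and $g^\perp$ linearly. Otherwise $f$ and $g^\perp$ are free. The first term on the right of \eqref{eq:freeze} has minimum $f(a_{i+1})^2/\tau_i$, which involves no entry of $z$. The second is a problem of dimension $d-1$. By induction, $\mathcal D_i$ is comparable to a form that is $s_{d-1}$-sparse in $z$.

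\emph{Step 3: gluing.} If $M=1$, add the terms with $t_j\in\{a,b\}$ to $\mathcal D_0$ and we are done. Otherwise let $W_i=I_{i-1}\cup I_i$ for $1\le i\le M-1$. Let $\cR_i$ be the minimum of $E_{W_i}(g;z)$, subject to $g(a)=g_-$ if $i=1$ and to $g(b)=g_+$ if $i=M-1$. To obtain $\cR_i$, add $\mathcal D_{i-1}$, $\mathcal D_i$ and the terms with $t_j\in\{a_{i-1},a_i,a_{i+1}\}$, and minimize over at most $3d$ variables. By Lemma~\ref{lem:elim}, $\cR_i$ is comparable to an $s_d$-sparse form with $s_d=(3d+1)s_{d-1}$.

It remains to show $\cR\asymp\sum_i\cR_i$. Each point lies in at most three windows, so $\sum_i\cR_i\le3\cR$. Conversely, let $g_i$ attain $\cR_i$. Put $g=g_1$ on $I_0$, $g=g_{M-1}$ on $I_{M-1}$, and
\[
g=g_i+\frac{t-a_i}{\tau_i}\,\psi,\qquad\psi=g_{i+1}-g_i,\qquad\text{on }I_i,\quad1\le i\le M-2 .
\]
This path is continuous and has the required end values. We have $E_{I_i}(\psi)\le2(\cR_i+\cR_{i+1})$, and \eqref{eq:tight} gives
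\[
E_{I_i}\Big(\frac{t-a_i}{\tau_i}\psi\Big)\le2E_{I_i}(\psi)+\frac2{\tau_i}\sup_{I_i}|\psi|^2\le20E_{I_i}(\psi).
\]
Hence $E_{I_i}(g;z)\le C(\cR_i+\cR_{i+1})$. Summing over $i$ proves $\cR\le C\sum_i\cR_i$.
\end{proof}

\subsection{From a Coarse to an Accurate Approximation}

The drift \eqref{eq:walk} is not isotropic. We pay for the allowed factor $K$ by inflating the velocity noise, and compare the result with a form that does not depend on the position. Put $\kappa=1+\Lambda^2/K$ and
\[
\mathcal O_k=\frac{|\Delta\theta_k|^2}{\sigma_\omega^2}+\frac{|\Delta\rho_k-\xi_k\times\Delta\theta_k|^2}{K\sigma_v^2},\qquad
\mathcal O_k^\circ=\frac{|\Delta\theta_k|^2}{\sigma_\omega^2}+\frac{|\Delta\rho_k|^2}{K\sigma_v^2+\sigma_\omega^2}.
\]
Since $|\xi_k|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:compare}
\tfrac12\mathcal O_k^\circ\le\mathcal O_k\le2\kappa\,\mathcal O_k^\circ .
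\end{equation}
Lemma~\ref{lem:walk} thus yields a sparse approximation with error factor $O(\kappa)$. The next lemma removes this factor at the price of denser rows. It is a stratified form of Maurey's sampling argument \cite{PIS}.

\begin{lemma}\label{lem:compress}
Let $G\succ0$ on $\R^{3n}$ and $0<\delta<1$. Suppose that
\begin{enumerate}
\item $G\preceq M\preceq\varrho G$ for some $M\in\cS_{s'}$;
\item $G=G_0+\sum_{j=1}^6v_jv_j^\top$ with $G_0\in\cS_s$, where $s\ge\min\{n,\,2s'\lceil18\varrho/\delta\rceil\}$.
\end{enumerate}
Then there is a matrix $\Phi'$ with at most $Cn/\delta^2$ rows, each involving at most $s$ landmarks, such that $(1-\delta)G\preceq\Phi'^\top\Phi'\preceq G$.
\end{lemma}
\begin{proof}
If $s\ge n$, take a square root of $G$. Otherwise put $k=\lceil18\varrho/\delta\rceil$ and write $M=\sum_if_if_i^\top$ with $s'$-sparse $f_i$. Let $v$ be one of the $v_j$. Since $vv^\top\preceq M$, we have $v=\sum_i\alpha_if_i$ with $\sum_i\alpha_i^2\le1$.

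Discard the indices with $\alpha_i=0$, and call $\alpha_i^2$ the mass of $i$. Make each index of mass greater than $1/(2k)$ a group by itself. Pack the others into groups, closing a group as soon as its mass exceeds $1/(2k)$. There are at most $2k$ groups, and each is a singleton or has mass at most $1/k$.

Independently in each group, of mass $\beta$ say, choose one index $i$ with probability $\alpha_i^2/\beta$ and take the vector $(\beta/\alpha_i)f_i$. Let $\hat v$ be the sum of these vectors. It involves at most $2ks'$ landmarks and has mean $v$. A singleton contributes no variance. Any other group has second moment $\beta\sum f_if_i^\top$, summed over the group. Therefore
\[
vv^\top\preceq\E\hat v\hat v^\top\preceq vv^\top+M/k .
\]
The form $G_1=G_0+\sum_j\E\hat v_j\hat v_j^\top$ lies in $\cS_s$, and $G\preceq G_1\preceq(1+\delta/3)G$. Apply Lemma~\ref{lem:bss} to its sparse terms with accuracy $\delta/3$, and divide the result by $(1+\delta/3)^2$.
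\end{proof}

\section{An Observer with Nearly Minimal Memory}\label{sec:obs}

The observer keeps linear regressions $Y_B\approx\Phi_B(u,g_-,g_+)$ for dyadic blocks $B$ of consecutive frames. Here $g_-$ is the drift just before the block and $g_+$ is the drift at its last frame. Blocks are merged as in a binary counter \cite{BS}. Given $\gamma$, set
\[
\delta=c\gamma/\log N,\qquad s=\min\{n,\lceil C\kappa/\delta\rceil\},\qquad\mu=\eps^{2/3},
\]
with $c$ small and $C$ large.

\medskip\noindent{\bf Algorithm 1.}
\begin{itemize}
\item[\bf S1] Propagate ${}^vX_k$, and hold each frame in a buffer until $q$ further frames have arrived.
\item[\bf S2] Just before the first frame of landmark $i$ leaves the buffer, solve the regression of \cite{YI} over its buffered sightings:
\[
\ell_i^{\rm p}=\Big(\sum_k\Pi_{Q_ky_{k,i}}\Big)^{-1}\sum_k\Pi_{Q_ky_{k,i}}\xi_k .
\]
Fix $\bar\ell_i=\mu\lfloor\ell_i^{\rm p}/\mu+\zeta_i\rfloor$, coordinatewise, where the $\zeta_i$ are independent and uniform on $[0,1]^3$.
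\item[\bf S3] When frame $k$ leaves the buffer, form a block from three kinds of rows: the six rows whose squares sum to $\mathcal O_k$, with right side $0$; the bearing rows \eqref{eq:lin}, with right side $z_{k,i}$; and the rows $\eps(u,g_{k-1},g_k)$, with right side $0$. Reduce this block.
\item[\bf S4] While two stored blocks have the same length, stack them and reduce the result.
\item[\bf S5] To produce an output, empty the buffer, stack the stored blocks and set $g_0=0$. Solve the resulting least squares problem and return $\hat\ell=\bar\ell+\eps\hat u$.
\end{itemize}

\emph{Reduction.} Apply an orthogonal transformation to the rows that involve drifts, so as to make the drift columns triangular. If two blocks were stacked, put their common drift first and drop the six rows that contain it. Keep the twelve rows that contain $g_-$ or $g_+$. All other rows $(\Phi_u,Y_u)$ involve only $u$. With $G=\Phi_u^\top\Phi_u$, choose $\Phi'$ as in the conclusion of Lemma~\ref{lem:compress}, and replace these rows by
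\begin{equation}\label{eq:replace}
\big(\Phi',\ \Phi'G^{-1}\Phi_u^\top Y_u\big).
\end{equation}
All choices follow fixed rules that depend only on the coefficient matrices.

The points $\bar\ell_i$ are stored through their integer grid coordinates. All other stored reals are rounded to multiples of $\eps^5$. If a step is undefined, or a stored number or the output exceeds $\eps^{-2}$ in magnitude, the observer returns $0$.

\begin{theorem}\label{thm:up}
There is an absolute constant $C_0$ with the following property. Let $N\ge N_1$, $q\ge1$, $1/N\le\gamma\le1$ and $0<\eps\le N^{-C_0}$. Then Algorithm~1 is $(1+\gamma)K$-efficient on $\cC(N,q)$, and it uses
\[
S\le Cn\big(q+\gamma^{-3}m_\star\log^4N\big)\log(1/\eps)
\]
bits, where $m_\star=\min\{n,1+\Lambda^2/K\}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the reductions exist and preserve information.} Fix any $\bar\ell$ whose coordinates are within $2\mu$ of those of $\ell$. The coefficient matrices are then determined by the run. For a block $B$, take the sum of squares of all left sides created in {\bf S3} for its frames, in exact arithmetic. Let $F_B(u,g_-,g_+)$ be its minimum over the interior drifts. Then $\eps^2I\preceq F_B\preceq N^CI$. We claim that a stored block of length $2^j$ satisfies
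\begin{equation}\label{eq:inv}
(1-2\delta)^{j+1}F_B\preceq\Phi_B^\top\Phi_B\preceq(1+2\delta)^{j+1}F_B ,
\end{equation}
and consists of twelve arbitrary rows and at most $Cn/\delta^2$ rows in $u$ with at most $s$ landmarks each. Since $j\le\log_2N$, the factors in \eqref{eq:inv} lie within $1\pm\gamma/8$.

Rounding, including the accumulated rounding of ${}^vX_k$, changes a coefficient matrix by at most $N^C\eps^5$. Because $F_B\succeq\eps^2I$, it changes the form by a relative amount $N^C\eps^4$, which is negligible against $\delta$. Adding forms and minimizing over variables preserve two-sided bounds. Dropping the six rows is exactly minimization over the common drift. The replacement \eqref{eq:replace} loses at most a factor $1-\delta$. So the claim follows by induction once we check the hypotheses of Lemma~\ref{lem:compress}.

The form $G$ is the minimum of the current form over all its drifts. By induction it is within a factor $2$ of $J_B=\min_{g_\pm}F_B$. Define $J_B^\circ$ like $J_B$, with $\mathcal O_k^\circ$ in place of $\mathcal O_k$. By \eqref{eq:compare}, $\frac12J_B^\circ\preceq J_B\preceq2\kappa J_B^\circ$.

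After a fixed rescaling of $\theta$ and $\rho$, $\sum_k\mathcal O_k^\circ$ is the integral of $|\dot g|^2$ along the piecewise linear interpolant. Every other row either involves only one landmark, or has the form $z_j-h_j^\top g(t_j)$, with $z_j$ zero or linear in one landmark. Lemma~\ref{lem:walk} with $d=6$, followed by Lemma~\ref{lem:elim} for the twelve end variables, shows that $J_B^\circ$ is comparable to an element of $\cS_{13s_6}$. This is hypothesis 1), with $s'=13s_6$ and $\varrho=C\kappa$.

For a single frame, $G\in\cS_{13}$ by Lemma~\ref{lem:elim}. For two stacked blocks, $24$ rows involve the $18$ drift variables, so triangularization creates only six new rows in $u$. The old rows in $u$ have at most $s$ landmarks each. This is hypothesis 2).

\emph{Step 2: the residuals.} Let $\cG$ be the event $|w|\le\eps^{-1/12}$. The dimension of $w$ is at most $N^C$, so $\Pr(\cG^c)\le\eps^{20}$. On $\cG$, the excitation condition gives
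\begin{equation}\label{eq:pilot}
|\ell^{\rm p}-\ell|\le N^C\eps^{11/12}\le\mu .
\end{equation}
Hence Step 1 applies, and the true values satisfy $|u|+|g|\le N^C\eps^{-1/3}$. We claim that on $\cG$ each block satisfies, at the true values,
\begin{equation}\label{eq:res}
Y_B-\Phi_B(u,g_-,g_+)=W_Bw_B+r_B,\qquad\|W_B\|\le1,\quad|r_B|\le N^C\eps^{1/4}.
\end{equation}
Here $w_B$ is the noise of the frames in $B$, and $W_B$ is determined by the run and $\bar\ell$.

For the rows created in {\bf S3} this follows from \eqref{eq:walk}, Lemma~\ref{lem:taylor} and $K\ge1$. The regularizing rows contribute only to $r_B$. Stacking makes $W$ block diagonal. Each part of a reduction multiplies the system on the left by a contraction. For \eqref{eq:replace} the multiplier is $\Gamma=\Phi'G^{-1}\Phi_u^\top$, and indeed
\[
\Gamma\Phi_u=\Phi',\qquad\Gamma\Gamma^\top=\Phi'G^{-1}\Phi'^\top\preceq I .
\]
Contractions do not enlarge the remainders. These, and the rounding errors, therefore only add up over at most $2T$ blocks. This proves \eqref{eq:res}. It also shows that no overflow occurs on $\cG$.

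\emph{Step 3: the error covariance.} Let $(\Phi,Y)$ be the final system, with residual $Ww+r$. Inflating the velocity noise reduces \eqref{eq:energy} by at most a factor $K$, and regularization only increases it. By \eqref{eq:inv} and Lemma~\ref{lem:taylor}, $\Phi^\top\Phi\succeq N^{-C}I$, and the $u$-block of $(\Phi^\top\Phi)^{-1}$ is at most $(1+\gamma/2)KJ^{-1}$. On $\cG$, the scaled error $e=(\hat\ell-\ell)/\eps$ is the $u$-part of
\[
(\Phi^\top\Phi)^{-1}\Phi^\top(Ww+r).
\]

The matrices here depend on the noise through $\bar\ell$. We remove this dependence by a randomized version of Le Cam's discretization device \cite[Sec.~5.7]{VDV}. Let $\bar\ell^\circ=\mu\lfloor\ell/\mu+\zeta\rfloor$, which is independent of $w$. Let $e^\circ$ be the $u$-part of $(\Phi^\top\Phi)^{-1}\Phi^\top Ww$, with the matrices that belong to $\bar\ell^\circ$. Since $\|W\|\le1$,
\[
\E\,e^\circ e^{\circ\top}\preceq(1+\gamma/2)KJ^{-1}.
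\]
On $\cG\cap\{\bar\ell=\bar\ell^\circ\}$ we have $|e-e^\circ|\le N^C\eps^{1/4}$. By \eqref{eq:pilot}, the event $\cG\cap\{\bar\ell\ne\bar\ell^\circ\}$ has probability at most $N^C\eps^{11/12}/\mu=N^C\eps^{1/4}$. On it, $|e|+|e^\circ|\le N^C\eps^{-1/12}$. On $\cG^c$ we have $|e|\le N^C\eps^{-3}$ and $|e^\circ|\le N^C|w|$. Altogether $\E|e-e^\circ|^2\le N^C\eps^{1/12}$. As $J^{-1}\succeq N^{-C}I$, for large $C_0$ we obtain
\[
\E\,ee^\top\preceq(1+\gamma/8)\,\E\,e^\circ e^{\circ\top}+(1+8/\gamma)N^C\eps^{1/12}I\preceq(1+\gamma)KJ^{-1}.
\]

\emph{Step 4: memory.} There are $O(\log N)$ stored blocks, each with $O(ns/\delta^2)$ numbers and indices, and $s\le Cm_\star/\delta$. The buffer and $\bar\ell$ take $O(qn)$ numbers. Each number takes $O(\log(1/\eps))$ bits.
\end{proof}

\begin{remark}
The decoupled regression of \cite{YI} is what makes the design global in the map. It places each landmark accurately enough for one linearization, which is never revised. The remaining memory recovers the accuracy that decoupling loses.
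\end{remark}

\section{A Matching Lower Bound}\label{sec:low}

\subsection{The Bound}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C_0>0$ with the following property. Let $0<\nu\le1$, $N\ge(N_1/\nu)^{C_0}$ and $0<\eps\le N^{-C_0}$. Suppose that an observer with $S$ bits is weakly $K$-efficient on those runs of $\cC(N,1)$ that obey the speed limit $|\xi_k-\xi_{k-1}|\le\nu$. Then
\[
S\ge c\,n\min\{n,\,1+\Lambda^2/K\}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The hard routes are simple. The robot moves back and forth along a straight rail and looks sideways at landmarks on a wall. Whenever it stops with nothing in view, its heading drifts. The next sighting ties the new heading to the error of one landmark. A change of heading at position $a$ on the rail changes the drift towards the wall by $a$ times the angle. Sideways sightings cannot see this component, so it accumulates. A sequence of stops thus forms a linear combination of landmark errors whose coefficients are the stopping positions.

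Theorems~\ref{thm:up} and \ref{thm:low} together solve Problem~1 up to logarithmic factors.

\begin{corollary}
Let $K\ge2$, $N\ge N_1^{C_0}$ and $0<\eps\le N^{-C_0}$. The least memory $S_\star$ of a $K$-efficient observer on $\cC(N,q)$ satisfies
\[
c\,nm_\star\le S_\star\le Cn\,(q+m_\star\log^4N)\log(1/\eps).
\]
The same bounds hold for weak efficiency.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:low} with $\nu=1$, and Theorem~\ref{thm:up} with $K/2$ and $\gamma=1$.
\end{proof}

\subsection{Discussions}

\begin{remark}
Fix $K$ and $q$, and let $N$ and $1/\eps$ be polynomial in $n$. Up to logarithmic factors, the required memory is linear while $D\lesssim\sigma_v/\sigma_\omega$. It then grows as $nD^2\sigma_\omega^2/\sigma_v^2$, and reaches the size of the EKF covariance at $D\approx\sqrt n\,\sigma_v/\sigma_\omega$. The bearing noise level enters only through the logarithms. If map size is measured by $n$, the accuracy and storage requirements of \cite{FRE} can be met together in the first regime, up to logarithms, and cannot be met in the last.
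\end{remark}

\begin{remark}
Consider any observer that stores $O(n)$ words of $O(\log(1/\eps))$ bits, such as a digital implementation of PEBO-SLAM. Assume the conditions of Theorem~\ref{thm:low}, with $n$ a large enough multiple of $\log(1/\eps)$. The observer can then be weakly $K$-efficient only if $K=\Omega(\Lambda^2/\log(1/\eps))$. No choice of gains, and no choice of the graph that links the landmarks, changes this while the storage stays linear.
\end{remark}

\begin{remark}
The results count only the memory carried between frames. We make no claim about the time or scratch space of a reduction, and the constants are large. The lower bound is a worst-case statement: its routes contain long stops with no landmark in view. Routes with richer visibility may need less memory. Accelerometer-driven models, sensor biases and noise that is not small are not treated.
\end{remark}

\section{Conclusion}

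For monocular SLAM with noisy velocity measurements, prompt triangulation and small Gaussian noise, the worst-case memory needed to stay within a factor $K\ge2$ of the smoother is $n\min\{n,1+\Lambda^2/K\}$ up to logarithmic factors. Velocity noise alone costs almost nothing beyond storing the map. The additional cost comes from gyroscope noise acting across the workspace. It remains open whether the upper bound can be attained with a comparably small update time.

\appendix[Proof of Theorem \ref{thm:low}]

Let $c_0\le1/8$ be a small absolute constant, fixed in Part 5. Let $L$ be the largest multiple of $8$ with $L\le c_0\min\{n,\Lambda^2/K\}$.

Suppose first that $L=0$, so that $m_\star\le C$. Place the landmarks at distinct points $(1/2,y_i,0)$ with $|y_i|\le1/4$. Let the robot see all of them in two consecutive frames, from $0$ and $(\nu/4)e_2$. Consider the $2^n$ maps obtained by moving each landmark by $0$ or $e_1/8$. For each of them $K\eps^2\tr J^{-1}\le N^C\eps^2$, so the observer identifies the map with probability at least $3/4$. For a fixed seed it has at most $2^S$ outputs. Hence $2^S\ge\frac34\,2^n$, and $S\ge n/2$.

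From now on $L\ge8$. Put $n'=L\lfloor(n-3)/(2L)\rfloor$, so that $n'\ge n/4$. We shall prove $S\ge Ln'$.

\medskip\noindent\emph{Part 1: the runs.} There are $n'$ \emph{keys} and $n'$ \emph{targets}, divided into groups with $L$ keys and $L$ targets each. The other landmarks are \emph{references}. The three \emph{main} references have nominal positions $e_1/2$, $-e_1/2$ and $e_3/2$. All remaining landmarks have distinct nominal positions $\bar\ell_i=(1/2,y_i,0)$ with $0<|y_i|\le1/4$.

Let $Q_k=I$, and let $\xi_k$ stay on the rail $\{te_2:|t|\le1/2\}$. Every move between two points takes exactly $\lceil1/\nu\rceil$ frames. We use four operations, and nothing else is ever visible.
\begin{itemize}
\item To \emph{sight} a landmark on the wall, see it in one frame from $y_ie_2$. The line of sight is $e_1$.
\item To \emph{triangulate} a landmark, see it in two consecutive frames, from $0$ and $(\nu/4)e_2$.
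\item To \emph{wait}, stay at a given point for $\tau$ frames.
\item To \emph{reset}, stay at the origin for $\tau'$ frames.
\end{itemize}

Let $A\in\R^{n'\times n'}$ be block diagonal, with one $L\times L$ block per group and entries in $[-1/4,1/4]$. Rows correspond to targets and columns to keys. The run has two phases.

\emph{Phase I.} Triangulate all references. For each key in turn, reset and triangulate it. Then make the following \emph{tour} for each target $j$.
\begin{enumerate}
\item Reset, and triangulate the main references.
\item For each key $i$ of the group of $j$, in order, wait at $A_{ji}e_2$ and then sight key $i$.
\item Wait at the origin and sight the reference $e_1/2$.
\item Triangulate target $j$.
\end{enumerate}

\emph{Phase II.} Stay at the origin for $\tau''$ frames. Triangulate the main references and all keys. Sight all targets.

The timetable and the route in Phase II do not depend on $A$. The durations $\tau,\tau',\tau''$ will be chosen in this order, each at most $(N_1/\nu)^C$. Every landmark is triangulated when first seen. So for large $C_0$ the run belongs to $\cC(N,1)$, for the map $\bar\ell$ and for every map $\bar\ell+\eps u$ with $|u|\le N$.

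\medskip\noindent\emph{Part 2: the smoother is accurate.} Put $\sigma^2=\sigma_v^2\tau$. We show that, for a suitable $\tau$,
\begin{equation}\label{eq:trace}
\tr J(\bar\ell)^{-1}\le CnL\sigma^2 .
\end{equation}
Suppose $\cE_{\bar\ell}(u,g)\le1$. Let $P$ denote any bound of the form $(N_1/\nu)^C$ that is independent of the three durations. At most $P$ frames lie outside the stays of lengths $\tau,\tau',\tau''$, and $g$ changes by at most $P$ in total over those frames. A triangulation gives $|u_i-\theta\times\bar\ell_i-\rho|\le P$. A sighting gives the same bound for the second and third components.

Since $g_0=0$, all references have $|u_i|\le P$. The main references are not collinear, so $|g|\le P$ whenever they are triangulated. Phase II then gives $|u_i|\le P$ for all keys, and the same bound for the second and third components of all targets.

Now consider a tour. It starts with $|g|\le P$. The second component of $\theta\times\bar\ell_i+\rho$ is $\theta_3/2+\rho_2$, so each sighting in the tour gives $|\theta_3/2+\rho_2|\le P$. Over a wait at $ae_2$, write the total increments as $\Delta\rho=ae_2\times\Delta\theta+d$. Then
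\[
\Delta\rho_1=a\,\Delta\theta_3+d_1,\qquad\Delta\rho_2=d_2,\qquad|\Delta\theta_3+2\Delta\rho_2|\le P .
\]
Hence $|\Delta\theta_3|+|\Delta\rho_1|\le C|d|+P$. The odometry terms of \eqref{eq:energy} give $\sum|d|^2\le\sigma^2$ over the $L+1$ waits. At the end of the tour we therefore have $|\theta_3|+|\rho_1|\le C\sigma\sqrt L+P$. The triangulation of the target gives $|u_{j,1}+\theta_3y_j-\rho_1|\le P$.

Choose $\tau$ so that $\sigma\ge P$. Every coordinate of $u$ is then at most $C\sigma\sqrt L$. Thus every diagonal entry of $J(\bar\ell)^{-1}$ is at most $CL\sigma^2$, which proves \eqref{eq:trace}.

\medskip\noindent\emph{Part 3: Phase I reveals little about the keys.} Let the block entries of $A$ be independent and uniform on $[-1/4,1/4]$. Put $\beta^2=\sigma_\omega^2\tau/L=\Lambda^2\sigma^2/L$. Independently, draw
\[
v\sim\mathcal N(0,\beta^2I_{n'}),\qquad p\sim\mathcal N(0,\beta^2LI_{n'}).
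\]
Within each group, let $\vartheta_i=v_1+\dots+v_i$. The true map is $\bar\ell+\eps u$, where
\[
u_i=\vartheta_i\,e_3\times\bar\ell_i\ \text{ for keys},\qquad u_j=p_je_1\ \text{ for targets},\qquad u=0\ \text{ for references}.
\]
Put $b=p-Av$. Let $Z$ be the Phase I data in the first-order model \eqref{eq:walk}, \eqref{eq:lin}. We claim the mutual information bound
\begin{equation}\label{eq:mi}
I(v;A,b,Z)\le2n' .
\end{equation}
First, $v$ is independent of $A$, and
\[
I(v;b\mid A)=\tfrac12\E\log\det(I+AA^\top/L)\le n'/32 .
\]

Next fix $A$ and $b$, and compare the parameters $(v,b+Av)$ and $(0,b)$. Their difference is the displacement $u'$ that belongs to $(v,Av)$. We construct a drift $g'$ with $g_0'=0$ for which all bearing terms of $\cE_{\bar\ell}(u',g')$ in Phase I vanish. It changes only during waits and resets, and does so linearly.

Each reset before the triangulation of key $i$ brings $g'$ to $(\vartheta_ie_3,0)$. Each reset before a tour brings it to $0$. In the tour of target $j$, the wait at $A_{ji}e_2$ adds $(v_ie_3,\,A_{ji}v_ie_1)$. When key $i$ is then sighted,
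\[
u_i'-\theta'\times\bar\ell_i-\rho'=-\rho_1'e_1 ,
\]
which lies along the line of sight. The last wait returns $\theta'$ to $0$ and leaves $\rho'=(Av)_je_1$. This is invisible in the sighting of the reference, and it equals the displacement of the target. So all bearing terms vanish.

During the waits $\Delta\rho'=\xi\times\Delta\theta'$. The waits of one tour therefore cost
\[
\frac{v_1^2+\dots+v_L^2+\vartheta_L^2}{\sigma_\omega^2\tau},
\]
which has mean $2$. Choose $\tau'$ so large that all resets together have expected cost at most $1$.

Adding $u'$ to the map has the same effect on $Z$ as subtracting $g'$ from the drift. The latter shifts the standard Gaussian odometry noise by a vector whose squared norm is the cost just computed. The relative entropy between the two laws of $Z$ is at most half this cost. The law for $(0,b)$ does not depend on $v$, so
\[
I(v;Z\mid A,b)\le\tfrac12(2n'+1).
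\]
The chain rule gives \eqref{eq:mi}.

\medskip\noindent\emph{Part 4: reduction to one message.} For large $C_0$, the event $|u|\le N$ has probability at least $0.99$. On this event the run is admissible, and $\tr J^{-1}\le CnL\sigma^2$ by \eqref{eq:trace} and Lemma~\ref{lem:taylor}. Let $\hat p$ collect the first components of $(\hat\ell_j-\bar\ell_j)/\eps$ over the targets. Weak efficiency and Markov's inequality show that, with probability at least $0.89$,
\begin{equation}\label{eq:event}
|\hat p-b-Av|^2\le CKnL\sigma^2\le\delta\beta^2Ln' ,\qquad\delta:=Cc_0 .
\end{equation}
The second inequality uses $\sigma^2=\beta^2L/\Lambda^2$, $L\le c_0\Lambda^2/K$ and $n\le4n'$.

We now change the data fed to the observer in two ways. First, generate the $z_{k,i}$ from the first-order model, and feed it $y_{k,i}=[\bar\ell_i-\xi_k]+\eps\sigma_yz_{k,i}$. Condition on $A$, on $u$ with $|u|\le N$, and on $w_o$ with $|w_o|\le\eps^{-1/12}$. Both laws of $z$ are Gaussian with identity covariance. By Lemma~\ref{lem:taylor}, their means differ by at most $N^C\eps^{5/6}$. Including the exceptional events, the probability of \eqref{eq:event} changes by at most $0.02$.

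Second, restart the drift from $0$ at the beginning of Phase II. If Phase I has $T_1$ frames, its final drift has mean norm $O(\sqrt{T_1})$. The first $\tau''$ frames of Phase II add an independent Gaussian with covariance $\tau''\operatorname{diag}(\sigma_\omega^2I,\sigma_v^2I)$. For $\tau''\ge CT_1N_1^2$, the restart changes the joint law of the parameters and the data by at most $0.01$ in total variation.

The data of Phase II are now a function of $v$ and fresh noise, because the sightings of the targets do not see $p$. Include this noise in the seed $\zeta$. Then
\[
\hat p=f_\eta(v,\zeta),
\]
where $\eta$ is the state after Phase I. This state is a function of $(A,Z,\zeta)$ and takes at most $2^S$ values. The event $\mathcal A$ that $|\hat p-b-Av|^2\le\delta\beta^2Ln'$ has probability at least $1/2$.

Let $\mathsf P$ be the law of $(v,A,b,Z,\zeta)$. Let $\mathsf Q$ be the law obtained by replacing $v$ with an independent copy. By \eqref{eq:mi} and data processing,
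\[
2n'\ge\KL(\mathsf P\|\mathsf Q)\ge\tfrac12\log\big(1/\mathsf Q(\mathcal A)\big)-\log2 .
\]
Therefore
\begin{equation}\label{eq:Qlow}
\mathsf Q(\mathcal A)\ge e^{-6n'} .
\end{equation}

\medskip\noindent\emph{Part 5: a short message cannot reproduce $A$.} Rescale so that $\beta=1$, and fix $\zeta$. For each possible state $\eta$, and independent standard Gaussian $v,v'$, put
\[
h_\eta(A)=\Pr_{v,v'}\big(|f_\eta(v)-f_\eta(v')-A(v-v')|^2\le4\delta Ln'\big).
\]
Under $\mathsf Q$, the conditional probability of $\mathcal A$ given $(A,b,Z,\zeta)$ is at most $\max_\eta h_\eta(A)^{1/2}$. Indeed, if both $v$ and $v'$ succeed, the event defining $h_\eta$ occurs. With $r=L/2$, Jensen's inequality gives
\begin{equation}\label{eq:moment}
\mathsf Q(\mathcal A\mid\zeta)\le\Big(\sum_\eta\E_Ah_\eta(A)^r\Big)^{1/(2r)} .
\end{equation}

Take $r$ independent pairs $(v,v')$. Let $d_1,\dots,d_r$ be their differences, and $c_1,\dots,c_r$ the corresponding differences of $f_\eta$. These are independent of $A$, and
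\[
\E_Ah_\eta^r\le\Pr\Big(\sum_t|c_t-Ad_t|^2\le4\delta Ln'r\Big)\le e^{2n'r}\,\E\exp\Big(-\frac{\sum_t|c_t-Ad_t|^2}{2\delta L}\Big).
\]
The uniform density on $[-1/4,1/4]$ is at most six times the standard Gaussian density. At the price of a factor $6^{n'L}$, we may take the $n'L$ block entries of $A$ to be standard Gaussian.

For one group, let $\Sigma$ be the $r\times r$ Gram matrix of the restrictions of the $d_t$ to its $L$ keys. The products of a row of that block with the $d_t$ form an $\mathcal N(0,\Sigma)$ vector. Whatever the $c_t$, integrating out this row gives a factor of at most
\[
\det\big(I+\Sigma/(\delta L)\big)^{-1/2}\le\det\big(\Sigma/(\delta L)\big)^{-1/8}.
\]
The $L$ rows of the block give $\det(\Sigma/(\delta L))^{-L/8}$. By Gram--Schmidt, $\det\Sigma$ is a product of $r$ independent variables $2\chi^2_k$, each with $k>L/2$. As $L/8$ is an integer,
\[
\E(\chi_k^2)^{-L/8}=\prod_{i=1}^{L/8}(k-2i)^{-1}\le(L/4)^{-L/8}.
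\]
Each group thus contributes at most $(2\delta)^{rL/8}$. The $n'/L$ groups are independent, so
\[
\E_Ah_\eta^r\le\big(36e^2(2\delta)^{1/8}\big)^{n'r}.
\]
Fix $c_0$ so small that the bracket is at most $e^{-14}$. Then \eqref{eq:Qlow} and \eqref{eq:moment} give
\[
e^{-6n'}\le2^{S/L}e^{-7n'} .
\]
Hence $S\ge Ln'\ge c\,nm_\star$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BB} A. Barrau and S. Bonnabel, ``An EKF-SLAM algorithm with consistency properties,'' arXiv:1510.06263, 2015.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, no. 6, 2012.

\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, no. 4, 1980.

\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh and S. Toledo, ``On factor width and symmetric H-matrices,'' \emph{Linear Algebra Appl.}, vol. 405, 2005.

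\bibitem{BOU} M. Boughellaba, A. Tayebi, J. R. Forbes and S. Berkane, ``Nonlinear observer design for visual-inertial odometry,'' arXiv:2601.07156, 2026.

\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Proc. COLT}, 2019, arXiv:1902.03498.

\bibitem{DIS} M. W. M. G. Dissanayake, P. Newman, S. Clark, H. F. Durrant-Whyte and M. Csorba, ``A solution to the simultaneous localization and map building (SLAM) problem,'' \emph{IEEE Trans. Robot. Autom.}, vol. 17, no. 3, 2001.

\bibitem{DOH} K. J. Doherty, D. M. Rosen and J. J. Leonard, ``Spectral measurement sparsification for pose-graph SLAM,'' arXiv:2203.13897, 2022.

\bibitem{FEF} C. Fefferman, ``The uncertainty principle,'' \emph{Bull. Amer. Math. Soc.}, vol. 9, no. 2, 1983.

\bibitem{FRE} U. Frese, ``A discussion of simultaneous localization and mapping,'' \emph{Autonomous Robots}, vol. 20, no. 1, 2006.

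\bibitem{GMO} F. Guevara Vasquez, G. W. Milton and D. Onofrei, ``Complete characterization and synthesis of the response function of elastodynamic networks,'' \emph{J. Elasticity}, vol. 102, 2011.

\bibitem{HUA} S. Huang, Y. Lai, U. Frese and G. Dissanayake, ``How far is SLAM from a linear least squares problem?'' in \emph{Proc. IROS}, 2010.

\bibitem{JUL} S. J. Julier and J. K. Uhlmann, ``Using covariance intersection for SLAM,'' \emph{Robot. Auton. Syst.}, vol. 55, no. 1, 2007.

\bibitem{KE} T. Ke, K. J. Wu and S. I. Roumeliotis, ``RISE-SLAM: A resource-aware inverse Schmidt estimator for SLAM,'' arXiv:2011.11730, 2020.

\bibitem{KS} R. Kyng and S. Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in \emph{Proc. FOCS}, 2016.

\bibitem{KZ} R. Kyng and P. Zhang, ``Hardness results for structured linear systems,'' in \emph{Proc. FOCS}, 2017.

\bibitem{ORT} R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy, ``A parameter estimation approach to state observation of nonlinear systems,'' \emph{Syst. Control Lett.}, vol. 85, 2015.

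\bibitem{PIS} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019.

\bibitem{TAN} F. Tan, W. Lohmiller and J.-J. Slotine, ``Analytical SLAM without linearization,'' arXiv:1512.08829, 2015.

\bibitem{THR} S. Thrun, Y. Liu, D. Koller, A. Y. Ng, Z. Ghahramani and H. Durrant-Whyte, ``Simultaneous localization and mapping with sparse extended information filters,'' \emph{Int. J. Robot. Res.}, vol. 23, no. 7--8, 2004.

\bibitem{VDV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{VIA} J. Vial, H. Durrant-Whyte and T. Bailey, ``Conservative sparsification for efficient and consistent approximate estimation,'' in \emph{Proc. IROS}, 2011.

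\bibitem{YI} B. Yi, C. Jin, L. Wang, G. Shi, V. Ila and I. R. Manchester, ``PEBO-SLAM: Observer design for visual inertial SLAM with convergence guarantees,'' arXiv:2306.12723, 2023.

\end{thebibliography}

\end{document}
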